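# Exact Safe Control in Polynomial Time under Severe Sensor Attacks for Sparse Observable Linear Systems of Bounded Geometric Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many sensors of a linear system are spoofed, several states may explain the same data, and a safety filter must protect all of them. Known filters for this setting either enumerate exponentially many cases or tighten the control barrier function (CBF) condition. We show that neither is needed if the system stays observable after removing any $s$ sensors, where $s$ bounds the number of attacked sensors, and the largest geometric multiplicity $\mu$ of its eigenvalues is fixed. From noiseless data, the exact CBF condition is then computable in time $\binom{s+\mu}{\mu}$ times a polynomial. There are at most $\binom{s+\mu}{\mu}$ plausible states in any state dimension, and this bound is attained. If the system tolerates the removal of only $q<s$ sensors, the factor in the running time becomes $\binom{q+\mu}{\mu}(\mu+1)^{s-q}$. Under the Exponential Time Hypothesis, exponents linear in $\mu$ and in $s-q$ are unavoidable. For $s$-eigenvalue observable systems, we also give a polynomial-time filter that tolerates bounded noise.

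## I. Introduction

A cyber-physical system knows its physical state only through its sensors. An attacker who controls some of them can make a dangerous input look harmless. A safeguard must therefore consider every state that could have produced the measurements, and it must do so within one sampling period.

Control barrier functions (CBFs) [1], [2] turn a safety requirement into a constraint on the input, provided the state is known. Recovering the state when $s$ sensors are arbitrarily corrupted is the secure state reconstruction (SSR) problem. Its solution is always unique exactly when the system is $2s$-sparse observable [3], [4]. The problem is NP-hard in general, but majority voting in each eigenspace solves it in polynomial time under $2s$-eigenvalue observability [5]. Other exact methods use satisfiability solvers [6] or graph search [7]. The sparse observability index itself is computable in polynomial time when geometric multiplicities are bounded [8].

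Attacks are called *severe* when uniqueness can fail. Tan, Ong, Tabuada, and Ames [9] handle them by imposing the CBF condition on all plausible states, which they find by enumerating sensor subsets. The extension to bounded noise in [10] uses the same enumeration. The work closest to ours is [11], which treats $q$-eigenvalue observable systems with $s\le q\le 2s$. Its exact algorithm is exponential in the number of eigenspaces. Its main theorem therefore guarantees safety through a stricter CBF condition that is cheap to compute, giving up optimality for speed.

This paper removes that trade-off and weakens the hypothesis. The contributions are the following.

1. We bound the number of plausible states of a $q$-sparse observable system, $q\ge s$, by $\binom{q+\mu}{\mu}/\binom{q-s+\mu}{\mu}$. In the setting of [11], this gives $\lfloor (q+1)/(q+1-s)\rfloor$. The same number appears in [11] as a count for *one* eigenspace; we show that it bounds all combinations across eigenspaces. The bound is sharp when $\mu=1$ or $q=s$.
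2. We compute the exact CBF condition from noiseless data for every observable system. The time is polynomial when $\mu$ is fixed and $s-q$ is at most logarithmic. The main theorem of [11] concerns $\mu=1$ and $q\ge s$. The two-axis vehicle models of [9], [10], for instance, have $\mu=2$.
3. We prove conditional lower bounds in $\mu$ and in $s-q$. We also treat bounded noise under the hypothesis of [11], where it was left as future work.

Several ingredients come from elsewhere. The decomposition is that of [5]. Deleting the sensors that disagree in one component before treating the next is the erasure idea of Gopalan, Guruswami, and Raghavendra for interleaved codes [12]. Their list bound is independent of the number of components, but it is quasi-polynomial in $s$ at distance $s+1$. Pinning down a low-dimensional space by a few coordinates is also familiar from list decoding [13], and our binomial count is in the spirit of Bollobás's set-pair inequality [14]. Branching on a small conflicting set is the standard search tree for hitting set. What we add is a weight on sensor sets whose total never grows under branching, and a pivot rule that makes this work for arbitrary Jordan blocks.

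**Notation:** We write $[p]=\{1,\dots,p\}$. The $i$th row of $C$ is $C_i$, and $C_\Gamma$ collects the rows indexed by $\Gamma$. Vector inequalities hold entrywise, and norms are Euclidean. Throughout, $\mu:=\max_{\lambda\in\mathbb C}\dim\ker(A-\lambda I)$.

## II. Preliminaries and problem formulation

We use the model of [9], [11]:
$$x(\tau+1)=Ax(\tau)+Bu(\tau),\qquad y(\tau)=Cx(\tau)+e(\tau),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y,e\in\mathbb R^p$. Each entry of $y$ is one sensor. The attack $e$ is arbitrary, except that it is supported on a fixed unknown set of at most $s<p$ sensors. The safe set is a nonempty polyhedron
$$\mathcal C=\{x: h(x):=Hx+g\ge0\},\qquad H\in\mathbb R^{l\times n}.$$

### A. Discrete-time safety filter

Fix $\gamma\in(0,1)$, and let $\mathcal X_t^t$ be the set of plausible states at time $t$, defined below. The *exact filter* is
$$u(t)=\arg\min_u\|u-u_{\rm nom}(t)\|\tag{2}$$
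$$\text{s.t. } h(Ax+Bu)\ge(1-\gamma)h(x)\quad\text{for all }x\in\mathcal X_t^t.\tag{3}$$

### B. Secure state reconstruction

Let $t\ge n$, and let $z(\tau)$ be the response of (1) to the past inputs from $z(0)=0$. Stack the values $y_i(\tau)-C_iz(\tau)$ into $Y_i$ and the rows $C_iA^\tau$ into $\mathcal O_i$, for $\tau=0,\dots,t$. A state $x$ *agrees* with sensor $i$ if $\mathcal O_ix=Y_i$. The plausible initial and current states are [9]
$$\mathcal X_t^0=\{x: x\text{ agrees with at least }p-s\text{ sensors}\},\qquad \mathcal X_t^t=A^t\mathcal X_t^0+z(t).$$
Put $K_0=H((1-\gamma)I-A)$ and $K=K_0A^t$. As in [11], condition (3) is equivalent to
$$HBu\ge M+Q,\qquad [M]_k:=\sup_{x\in\mathcal X_t^0}[Kx]_k,\qquad Q:=K_0z(t)-\gamma g.\tag{4}$$
If an entry of $M$ is infinite, no input satisfies (3).

**Definition 1.** Let $0\le q<p$. System (1) is *$q$-sparse observable* if $(A,C_\Gamma)$ is observable whenever $|\Gamma|\ge p-q$. It is *$q$-eigenvalue observable* if, for each eigenvalue $\lambda$, at least $q+1$ sensors $i$ satisfy $\ker(A-\lambda I)\cap\ker C_i=\{0\}$.

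Thus $0$-sparse observability is ordinary observability. Since $C_i$ is a single row, eigenvalue observability forces $\mu=1$. By the Hautus test, $q$-eigenvalue observability is equivalent to $q$-sparse observability together with $\mu=1$; see also [5].

**Remark 1 (Cost model).** We work over a field $\mathbb F\in\{\mathbb R,\mathbb Q\}$ containing the data. Over $\mathbb R$, we count arithmetic operations and comparisons, and the characteristic polynomial of $A$ is factored offline. Over $\mathbb Q$, we count bit operations, and factoring takes polynomial time [15]. The symbol $\mathrm{poly}$ denotes a polynomial of absolute degree in $n,m,p,l,t$ and, over $\mathbb Q$, the bit length. Computing over $\mathbb Q$ loses no information: a rational linear system that is solvable over $\mathbb R$ is solvable over $\mathbb Q$, and its real kernel has a rational basis.

**Problem 1 (Exact safe control).** From data generated by (1), efficiently compute $M$, or determine that it has an infinite entry.

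A solution settles both problems posed in [11], safety and minimal modification, because (2) then becomes an explicit quadratic program.

## III. SSR by decomposition remains efficient under severe sensor attacks

In this section the system is $q$-sparse observable for some $q\ge0$. We search over sets of sensors. An inconsistent set is replaced by smaller sets, and a weight controls how many sets can appear.

### A. Decomposition of the system

Factor the characteristic polynomial of $A$ as $\prod_{j\in[r]}f_j^{\alpha_j}$, with distinct monic $f_j$ irreducible over $\mathbb F$. Put $N_j=f_j(A)$ and $V^j=\ker N_j^{\alpha_j}$. Then $\mathbb F^n=\bigoplus_jV^j$, and the associated projections $P_j$ are polynomials in $A$. For a sensor set $\Gamma$, let
$$W^j_\Gamma=V^j\cap\bigcap_{i\in\Gamma}\ker\mathcal O_i .$$

Let $\Gamma_0$ be the set of sensors for which $Y_i=\mathcal O_i\xi_i$ for some $\xi_i$. No state agrees with any other sensor. For $i\in\Gamma_0$, put $Y_i^j=\mathcal O_iP_j\xi_i$. By the Cayley–Hamilton theorem, $\ker\mathcal O_i$ is invariant under $A$, and hence under each $P_j$. Therefore, as in [5],
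$$\mathcal O_ix=Y_i\iff \mathcal O_iP_jx=Y_i^j\ \ \forall j\in[r],\qquad\quad \bigcap_{i\in\Gamma}\ker\mathcal O_i=\bigoplus_{j}W_\Gamma^j.\tag{5}$$

A *$j$-solution* of $\Gamma\subseteq\Gamma_0$ is a vector $v\in V^j$ with $\mathcal O_iv=Y_i^j$ for all $i\in\Gamma$. We call $\Gamma$ *consistent* if some state agrees with all its sensors. By (5), this holds exactly when $\Gamma$ has a $j$-solution for every $j$.

### B. Sensor selection trees

Fix $j$, a sensor set $\Gamma$, and an integer $b\ge0$. We define a tree $\mathcal T_j(\Gamma,b)$. Its nodes are pairs $(S,R)$ of disjoint subsets of $\Gamma$, the *accepted* and the *rejected* sensors. The root is $(\emptyset,\emptyset)$.

At a node $(S,R)$, the *depth* of a sensor $i\in\Gamma\setminus R$ is the least $\rho\ge0$ with
$$\mathcal O_iN_j^\rho W_S^j=\{0\}.$$
It exists because $N_j$ is nilpotent on $V^j$. If no sensor has positive depth, the node is a leaf. Otherwise, the *pivot* $i$ is the sensor of largest depth, with ties broken by index. The node then has the child $(S\cup\{i\},R)$ and, if $|R|<b$, also the child $(S,R\cup\{i\})$. By construction,
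$$W_S^j=W^j_{\Gamma\setminus R}\quad\text{at every leaf}.\tag{6}$$

Although $V^j$ may have large dimension, this pivot rule accepts few sensors.

**Lemma 1.** *Every node satisfies $|S|\le\mu$.*

*Proof.* Let $i_1,\dots,i_k$ be the accepted sensors in order. Write $N=N_j$, $d=\deg f_j$, and $W_a=W^j_{\{i_1,\dots,i_a\}}$, with $W_0=V^j$. The subspace $Z=\{v\in V^j:Nv\in W_k\}$ is $A$-invariant and contains $W_k$.

Let $\rho_a\ge1$ be the depth of $i_a$ when it was the pivot. None of $i_a,\dots,i_k$ had been rejected then, so each had depth at most $\rho_a$. Hence $N^{\rho_a}W_{a-1}\subseteq W_k$. By minimality of $\rho_a$, some $v\in N^{\rho_a-1}W_{a-1}$ has $\mathcal O_{i_a}v\ne0$. This vector lies in $Z\cap W_{a-1}$ but not in $W_a$.

The quotient $(Z\cap W_{a-1})/(Z\cap W_a)$ is therefore nonzero. It is annihilated by $f_j(A)$, since $NZ\subseteq W_k$. As $f_j$ is irreducible, it is the minimal polynomial of $A$ on this quotient, so the quotient has dimension at least $d$. Summing over $a$ gives
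$$kd\le\dim Z-\dim W_k\le\dim\ker N\le d\mu .$$
The middle inequality is rank–nullity for $N:Z\to W_k$. The last holds because $f_j$ has $d$ simple complex roots, each of geometric multiplicity at most $\mu$ as an eigenvalue of $A$. ∎

Define the *mass* of a node by
$$\omega(S,R)=\binom{b-|R|+\mu-|S|}{\mu-|S|}\ge1 .$$
For $D\subseteq\Gamma$, call a node *$D$-admissible* if $S\cap D=\emptyset$ and $|R\cup D|\le b$.

**Lemma 2.** *The tree $\mathcal T_j(\Gamma,b)$ has the following properties.*

1. *Its leaves have total mass $\binom{b+\mu}{\mu}$. In particular, there are at most that many leaves.*
2. *If $|D|\le b$, the $D$-admissible leaves have total mass at least $\binom{b-|D|+\mu}{\mu}$.*
3. *For each $G\subseteq\Gamma$ there is a leaf with $R\cap G=\emptyset$, which also satisfies $S\subseteq G$ if $|R|<b$ or $|\Gamma\setminus G|\le b$.*

*Proof.* Let $|D|\le b$. On $D$-admissible nodes, define
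$$\omega_D(S,R)=\binom{b-|R\cup D|+\mu-|S|}{\mu-|S|}\le\omega(S,R).$$
Consider an admissible node with pivot $i$. Lemma 1, applied to its accepting child, gives $|S|<\mu$.

If $i\in D$, then $|R|<|R\cup D|\le b$, so the rejecting child exists. It is the only admissible child, and it has the same value of $\omega_D$.

If $i\notin D$, the accepting child is admissible. An admissible rejecting child exists exactly when $|R\cup D|<b$. By Pascal's rule, the values of $\omega_D$ at the admissible children sum to its value at the parent.

Thus $\omega_D$ sums over the admissible leaves to its value at the root. This proves Claim 2, and the case $D=\emptyset$ proves Claim 1.

For Claim 3, descend from the root and reject the pivot exactly when it lies outside $G$ and $|R|<b$. A sensor outside $G$ is accepted only after $b$ other sensors outside $G$ have been rejected. In that case $|R|=b$ and $|\Gamma\setminus G|>b$. ∎

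### C. Proposed reconstruction algorithm

The *remaining redundancy* of a sensor set is $b(\Gamma)=q-(p-|\Gamma|)$, which may be negative. Its *weight* is $w(\Gamma)=w_{b(\Gamma)}$, where
$$w_b=\binom{b+\mu}{\mu}\ \ (b\ge0),\qquad w_b=(\mu+1)^b\ \ (b\le0).$$
For $b\ge 0$ we have $w_{b+1}/w_b=1+\mu/(b+1)$. Hence, for all integers $b$,
$$w_b\le w_{b+1}\le(\mu+1)w_b.\tag{7}$$

Algorithm 1 splits an inconsistent set without increasing the total weight.

---

**Algorithm 1: Split**

*Input:* $j\in[r]$ and a set $\Gamma\subseteq\Gamma_0$ with no $j$-solution. Put $b=b(\Gamma)$.

1. If $b\le0$, compute the only leaf $(S,\emptyset)$ of $\mathcal T_j(\Gamma,0)$.
   - If $S$ has no $j$-solution, put $J=S$.
   - Otherwise, take a $j$-solution $v$ of $S$ and a sensor $i\in\Gamma$ with $\mathcal O_iv\ne Y_i^j$. Put $J=S\cup\{i\}$.
   - Return the sets $\Gamma\setminus\{i'\}$ for $i'\in J$.
2. If $b\ge1$, visit each leaf $(S,R)$ of $\mathcal T_j(\Gamma,b)$. If $S$ has a $j$-solution $v$, put $D=\{i\in\Gamma:\mathcal O_iv\ne Y_i^j\}$. Apply the first rule that fits, if any:
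   - (a) if $v$ exists and $|R\cup D|\le b$, record $\Gamma\setminus D$;
   - (b) if $|R|=b$, record $\Gamma\setminus R$;
   - (c) if $v$ exists, record $\Gamma\setminus(R\cup D)$.

   Return the recorded sets without repetitions.

---

**Lemma 3.** *Algorithm 1 returns proper subsets of $\Gamma$ of total weight at most $w(\Gamma)$. Every consistent subset of $\Gamma$ is contained in one of them.*

*Proof.* Suppose $b\le0$. By (6), two $j$-solutions of $S$ differ by an element of $W_\Gamma^j$. If one violates the equation of sensor $i$, they all do. Hence $J$ has no $j$-solution, and every consistent set omits an element of $J$. Lemma 1 gives $|J|\le\mu+1$, so the total weight is at most $(\mu+1)w_{b-1}=w_b$.

Now suppose $b\ge1$. Every leaf has $|\Gamma\setminus R|\ge p-q$. Sparse observability and (6) give $W_S^j=\{0\}$, so $S$ has at most one $j$-solution. Each recorded set is proper: $D\ne\emptyset$ because $\Gamma$ has no $j$-solution, and $R\neq\emptyset$ in rule (b).

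*Covering.* Let $G\subseteq\Gamma$ be consistent, and take the leaf from Lemma 2, Claim 3. If $|R|=b$, then either rule (b) applies, or rule (a) applies with $D\subseteq R$. In both cases the recorded set contains $\Gamma\setminus R\supseteq G$. If $|R|<b$, then $S\subseteq G$, so a $j$-solution of $G$ is the unique $j$-solution of $S$. Thus $D\cap G=\emptyset$, and rule (a) or (c) records a superset of $G$.

*Weight.* Suppose rule (a) records $\Gamma\setminus D$ from the vector $v$. At every $D$-admissible leaf, $S\cap D=\emptyset$, so $v$ is the unique $j$-solution of $S$. Each such leaf therefore uses rule (a) and records this same set. By Lemma 2, Claim 2, these leaves have total mass at least $w_{b-|D|}=w(\Gamma\setminus D)$.

Rules (b) and (c) remove at least $b$ sensors. A set they record has weight at most $w_0=1$, which is at most the mass of its leaf.

So the weight of each returned set is at most the total mass of the leaves that record it. Each leaf records at most one set, and all leaves together have mass $w_b$. ∎

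Repeated splitting gives the reconstruction algorithm.

---

**Algorithm 2: Cover all large consistent sensor sets**

*Input:* the system, the data, $s$, and $q$.

1. Set $\mathcal F=\{\Gamma_0\}$.
2. Repeat $s+1$ times:
   - Replace each inconsistent $\Gamma\in\mathcal F$ by the output of Algorithm 1, for an index $j$ at which $\Gamma$ has no $j$-solution.
   - Delete repetitions and all sets with fewer than $p-s$ elements.
3. Return $\mathcal F$ and, for each $\Gamma\in\mathcal F$, a state $x_\Gamma$ that agrees with all sensors in $\Gamma$.

---

**Proposition 1.** *Let system (1) be $q$-sparse observable, and put $L=w_q/w_{q-s}$. Algorithm 2 runs in time $\max\{w_q,L\}\cdot\mathrm{poly}$. It returns consistent sets of size at least $p-s$, and every consistent set of size at least $p-s$ is contained in one of them. Moreover,*
$$\sum_{\Gamma\in\mathcal F}w(\Gamma)\le w_q,\qquad |\mathcal F|\le L.\tag{8}$$
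*If $q\ge s$, then $\mathcal X_t^0=\{x_\Gamma:\Gamma\in\mathcal F\}$, and hence*
$$|\mathcal X_t^0|\le L=\prod_{a=1}^{\mu}\frac{q+a}{q-s+a}.\tag{9}$$

*Proof.* The set $\Gamma_0$ contains the intact sensors and every consistent set, and $w(\Gamma_0)\le w_q$. By Lemma 3, each round preserves the covering property and does not increase the total weight. Every retained set has weight at least $w_{q-s}$, so (8) holds after every round.

After round $k$, each inconsistent member of $\mathcal F$ has at most $p-k$ elements. None is therefore left after round $s+1$.

By Lemma 2, Claim 1, testing and splitting $\Gamma$ costs $\max\{w(\Gamma),1\}\cdot\mathrm{poly}$. By (8), a round costs $(w_q+L)\cdot\mathrm{poly}$, including sorting to remove repetitions. Only index sets pass from one step to the next. All vectors are recomputed from the input by Gaussian elimination, so bit lengths stay polynomial.

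Finally, let $q\ge s$. Each $x_\Gamma$ is plausible. Conversely, a plausible state $x$ agrees with a set $G$ of at least $p-s$ sensors, and $G\subseteq\Gamma$ for some $\Gamma\in\mathcal F$. Since $(A,C_G)$ is observable, $x=x_\Gamma$. ∎

## IV. Exact and computationally efficient safe control

When $q\ge s$, Proposition 1 gives $M$ directly. When $q<s$, the plausible set may contain lines, and we must decide whether $Kx$ varies along any of them. The selection trees answer this question too.

A $q$-sparse observable system is also $\min\{q,s\}$-sparse observable, and we run the algorithm with this smaller index. Its cost is governed by
$$L^*=\begin{cases}\dbinom{s+\mu}{\mu},& q\ge s,\\[3mm] \dbinom{q+\mu}{\mu}(\mu+1)^{s-q},& q<s.\end{cases}\tag{10}$$

---

**Algorithm 3: Compute $M$ exactly**

1. Replace $q$ by $\min\{q,s\}$ and run Algorithm 2.
2. If $q<s$, visit every leaf $(S,R)$ of $\mathcal T_j(\Gamma,|\Gamma|-p+s)$, for all $\Gamma\in\mathcal F$ and $j\in[r]$. If some leaf has $KW_S^j\ne\{0\}$, return "unbounded".
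3. Return the vector with entries $\max_{\Gamma\in\mathcal F}[Kx_\Gamma]_k$, $k\in[l]$.

---

**Proposition 2.** *Let system (1) be $q$-sparse observable. Algorithm 3 returns "unbounded" if $M$ has an infinite entry, and returns $M$ otherwise. It runs in time $L^*\cdot\mathrm{poly}$.*

*Proof.* For $q\ge s$, apply Proposition 1 with index $s$. Now let $q<s$.

Suppose Step 2 finds $v\in W_S^j$ with $Kv\ne0$. By (6), every point of the line $x_\Gamma+\mathbb Rv$ agrees with all sensors in $\Gamma\setminus R$. There are at least $p-s$ of them, so the whole line is plausible and $M$ has an infinite entry.

Suppose no such vector is found. Let $x\in\mathcal X_t^0$, let $G$ be the set of sensors it agrees with, and choose $\Gamma\in\mathcal F$ containing $G$. Then $|\Gamma\setminus G|\le|\Gamma|-p+s$. For each $j$, Lemma 2, Claim 3 gives a leaf with $S\subseteq G$, so
$$W_G^j\subseteq W_S^j\subseteq\ker K.$$
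By (5), $x-x_\Gamma$ lies in the real span of the spaces $W_G^j$. Hence $Kx=Kx_\Gamma$. Since every $x_\Gamma$ is plausible, Step 3 returns $M$.

Step 1 costs $L^*\cdot\mathrm{poly}$ by Proposition 1. In Step 2, the tree parameter equals $b(\Gamma)+s-q$. By Lemma 2 and (7), that tree has at most $(\mu+1)^{s-q}w(\Gamma)$ leaves. By (8), at most $rL^*$ leaves are visited in total. ∎

We can now state the main result.

**Theorem 1.** *Let system (1) be $q$-sparse observable for a given $q\ge0$, with at most $s$ attacked sensors.*

1. *At any time $t\ge n$, Algorithm 3 either produces $l$ linear inequalities in $u$ equivalent to the CBF condition (3), or certifies that (3) is infeasible. It takes time $L^*\cdot\mathrm{poly}$. This is polynomial if $\mu$ is fixed and $s-q\le O(\log(np))$, and in particular for all $q$-eigenvalue observable systems with $q\ge s$.*
2. *When these inequalities are feasible, minimizing $\|u-u_{\rm nom}(t)\|$ over them gives the exact filter (2). If the inputs satisfy them at all times $\tau\ge t_0$, where $t_0\ge n$, then*
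$$x(t_0)\in\mathcal C\implies x(\tau)\in\mathcal C\quad\forall\tau\ge t_0,$$
$$x(t_0)\notin\mathcal C\implies\lim_{\tau\to\infty}\operatorname{dist}(x(\tau),\mathcal C)=0.$$
3. *If $q\ge s$, there are at most $L=\prod_{a=1}^\mu\frac{q+a}{q-s+a}$ plausible states. Algorithm 3 then needs to run only once. Each later time step updates the exact inequalities in $O(Ln(n+p+l)+nm)$ arithmetic operations.*

*Proof.* Claim 1 follows from Proposition 2 and (4), together with the bound $L^*\le(s+1)^\mu(\mu+1)^{\max\{s-q,0\}}$.

For Claim 2, the two optimization problems have the same objective and the same feasible set. The true state is plausible, so (3) gives
$$h(x(\tau))\ge(1-\gamma)^{\tau-t_0}h(x(t_0)).$$
This proves the first implication. It also shows that the entrywise negative part $h(x(\tau))^-$ tends to zero. Hoffman's bound [16] states that $\operatorname{dist}(x,\mathcal C)\le c\|h(x)^-\|$ for a nonempty polyhedron, with $c$ independent of $x$. The second implication follows.

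The count in Claim 3 is (9). For the update, note that $\mathcal X_{t+1}^0\subseteq\mathcal X_t^0$. For each plausible trajectory, store its current state and the sensors that have contradicted it. At the next step, propagate the state, compare its output with the new measurement, and discard it once more than $s$ sensors have contradicted it. The surviving states form $\mathcal X_{t+1}^{t+1}$. The right side of (4) is the entrywise maximum of $K_0x-\gamma g$ over them. This takes $O(n(n+p+l))$ operations per trajectory and one evaluation of $Bu$. ∎

**Remark 2.** Theorem 1 of [11] proves safety for inputs with $HBu\ge\overline M+Q$, where $\overline M\ge M$. Our filter admits all those inputs, and its quadratic program has the same size. Neither theorem asserts that the program is feasible. Exactness refers to condition (3), and not to the class of all safe controllers. We start the guarantee at the first constrained time $t_0$, because earlier inputs are unrestricted.

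### A. Limits on further speedup

The factor $L^*$ is exponential in two parameters, $s-q$ and $\mu$. The next result shows that each is needed, even when the other is at its most favorable value. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$.

**Proposition 3.** *Consider deciding whether $u=0$ satisfies (3), for rational data generated by (1) under at most $s$ attacks.*

1. *For observable systems with $\mu=1$, the problem is coNP-hard. Under ETH, it has no algorithm with running time $2^{o(s)}\cdot\mathrm{poly}$, and hence none with running time $2^{o(s-q)}\cdot\mathrm{poly}$ for $q\le s$.*
2. *For $s$-sparse observable systems with unrestricted $\mu$, the problem is coNP-hard. Under ETH, there is $c>0$ such that, for each sufficiently large fixed $\mu$, it cannot be solved on these systems in time $O(I^{c\mu})$, where $I$ is the input length.*

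The proof is in the Appendix.

### B. Worst-case attacking strategies

Two attacks show that the count (9) is sharp when $\mu=1$ or $q=s$. In both, the inputs are zero.

1. Let $\mu=1$ and $q\ge s$. Take $p=q+1$ copies of a sensor that observes the whole system. Divide them into $\lfloor(q+1)/(q+1-s)\rfloor$ groups, each of size at least $q+1-s=p-s$. One group is intact, and each other group reports a different false trajectory. Every group yields a plausible initial state, so there are $\lfloor L\rfloor$ of them.
2. Let $q=s$. Take $A=I_\mu$, $p=s+\mu$, $C_i=(1,i,\dots,i^{\mu-1})$, and $y_i\equiv i^\mu$. Any $\mu$ rows form an invertible Vandermonde matrix, so the system is $s$-sparse observable. For each $\Gamma$ of size $\mu$, the coefficient vector of $\zeta^\mu-\prod_{i\in\Gamma}(\zeta-i)$ agrees with exactly the sensors in $\Gamma$. This gives $\binom{s+\mu}{\mu}=L$ plausible states, any one of which can be the true state.

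We do not claim sharpness when both $\mu\ge2$ and $q>s$.

### C. Measurement noise

Suppose the intact sensors satisfy only $\|Y_i-\mathcal O_ix(0)\|\le\varepsilon$. The plausible initial states now form the set
$$\mathcal X(\varepsilon)=\{x:\|Y_i-\mathcal O_ix\|\le\varepsilon\text{ for at least }p-s\text{ sensors}\}.$$
Let $M(\varepsilon)$ be the entrywise supremum of $Kx$ over $\mathcal X(\varepsilon)$.

Assume $q$-eigenvalue observability with $q\ge s$, and take $\mathbb F=\mathbb R$. Call sensor $i$ an *observer* of $V^j$ if $W^j_{\{i\}}=\{0\}$. By the Hautus test, each $V^j$ has at least $q+1$ observers. For an observer, (5) gives $\ker\mathcal O_i\subseteq\ker P_j$, so $P_j\mathcal O_i^\dagger\mathcal O_i=P_j$, where $\dagger$ denotes the pseudoinverse. Its *vote* is $P_j\mathcal O_i^\dagger Y_i$.

Fix bounds $\kappa\ge\|P_j\mathcal O_i^\dagger\|$ for all such pairs $(j,i)$, and $\beta\ge\|\mathcal O_i\|$ for all $i$. They depend only on $A$, $C$, and the length of the data window. Put $\delta=r(2s+1)\kappa\varepsilon$.

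**Proposition 4.** *For a $q$-eigenvalue observable system with $q\ge s$, one can compute in polynomial time a set $\mathcal L$ of at most $(q+1)/(q+1-s)$ points such that*
$$\mathcal X(\varepsilon)\subseteq\{x:\operatorname{dist}(x,\mathcal L)\le\delta\}\subseteq\mathcal X(\varepsilon+2\beta\delta).\tag{11}$$
*Hence $[\widehat M]_k:=\max_{\hat x\in\mathcal L}[K\hat x]_k+\delta\|K_k\|$ satisfies $M(\varepsilon)\le\widehat M\le M(\varepsilon+2\beta\delta)$. Enforcing $HBu\ge\widehat M+Q$ at all times $\tau\ge t_0$ gives the two safety implications of Theorem 1.*

*Proof.* Start from the family $\{[p]\}$ and process $j=1,\dots,r$. For each current set $\Gamma$, form a graph on the observers of $V^j$ in $\Gamma$, joining two of them if their votes are within $2\kappa\varepsilon$. Replace $\Gamma$ by one set for each connected component, obtained by deleting the observers outside that component. Discard sets with fewer than $p-s$ elements.

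Here $w(\Gamma)=b(\Gamma)+1\ge1$, and the graph has $\nu\ge w(\Gamma)$ vertices. A retained component of size $\nu'$ yields a set of weight
$$w(\Gamma)-(\nu-\nu')\le w(\Gamma)\,\nu'/\nu .$$
The total weight thus never exceeds $q+1$, and at most $(q+1)/(q+1-s)$ sets are present after any stage.

Each final set has an observer of every $V^j$, since $q+1>s$. For each final set, add one such vote per $j$ to obtain a point $\hat x$. Let $\mathcal L$ consist of those points that lie in $\mathcal X(\varepsilon+\beta\delta)$. The second inclusion in (11) follows from the triangle inequality.

For the first inclusion, let $x\in\mathcal X(\varepsilon)$, and let $G$ be the set of sensors with residual at most $\varepsilon$ at $x$. For each $j$, the set $G$ contains an observer, and all observers in $G$ vote within $\kappa\varepsilon$ of $P_jx$. They are therefore pairwise joined. By induction on $j$, some final set contains $G$.

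The observer of $V^j$ chosen from this set lay, at stage $j$, in the component containing the observers in $G$. A shortest path from it to $G$ has at most $s$ edges, because at most $s$ sensors lie outside $G$. Its vote is thus within $(2s+1)\kappa\varepsilon$ of $P_jx$. Summing over $j$ gives $\|\hat x-x\|\le\delta$, which also shows that $\hat x\in\mathcal L$.

Maximizing each row of $K$ over the sets in (11) gives the bounds on $\widehat M$. The true initial state lies in $\mathcal X(\varepsilon)$, so the safety proof of Theorem 1 applies. ∎

At $\varepsilon=0$, this filter is exact.

## V. Analytical comparison

We compare the filters on two families that satisfy the hypothesis of [11]. All quantities are computed in closed form.

### A. Runtime comparison

Let $A=\operatorname{diag}(1,\dots,n)$ and $p=2s$, with every row of $C$ equal to $(1,\dots,1)$. Then $q=2s-1$. The true initial state is $0$, and the $s$ attacked sensors report the trajectory from $(1,\dots,1)$.

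The method of [9] examines $\binom{2s}{s}$ sensor subsets. In each eigenspace, two substates reach the voting threshold $q+1-s$ of [11], so its exact algorithm examines $2^n$ combinations. By (8), Algorithm 2 retains at most two sets after each round.

### B. Closed-loop comparison

The bound $\overline M$ of [11] maximizes each row of $K$ separately in every eigenspace, over the substates that reach the voting threshold, and adds the results. It can exclude every input in a situation where no correction is needed.

Fix an integer $T\ge2$, and put $\eta=4^{T+1}$, $a_1=\frac14$, and $a_2=\frac14+\frac1{2\eta}$. Let
$$A=\begin{bmatrix}a_1&0\\0&a_2\end{bmatrix},\quad B=I,\quad C=\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad H=\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\quad g=\begin{bmatrix}1\\1\end{bmatrix},$$
with $s=q=1$ and $\gamma=\frac12$. The system rests at the origin with zero inputs, and sensor 2 reports the trajectory from $(\eta,-\eta)$. Then $\mathcal X_t^0=\{0,(\eta,-\eta)\}$ and $Q=-\frac12(1,1)$.

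The rows of $K$ are $\pm(k_1,k_2)$, where $k_j=(\frac12-a_j)a_j^t>0$. The function $a\mapsto(\frac12-a)a^t$ is $1$-Lipschitz on $[\frac14,\frac12]$. Both entries of $M$ are therefore at most $\eta|k_1-k_2|\le\frac12$, and the exact filter accepts $u=0$ at every $t\ge2$.

In contrast, $\overline M=(\eta k_1,\eta k_2)$. Adding the two rows of $HBu\ge\overline M+Q$ gives $\eta(k_1+k_2)\le1$. Since $\eta k_1=4^{T-t}$, the conservative filter is infeasible at every time $2\le t\le T$.

## VI. Conclusion

For $s$-sparse observable linear systems of bounded geometric multiplicity, a severe sensor attack leaves only polynomially many plausible states, and the exact CBF safety filter can be computed from noiseless data in polynomial time. Each missing unit of sparse observability costs at most a factor $\mu+1$. The proof rests on a weight on sensor sets that does not grow when an inconsistent set is split. Two questions remain open: the exact worst-case number of plausible states when $\mu\ge2$ and $q>s$, and an analogue of Proposition 4 for $\mu\ge2$.

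## Appendix: Proof of Proposition 3

We use two standard consequences of ETH and the sparsification lemma [17]. First, Independent Set on $\nu$ vertices has no $2^{o(\nu)}$-time algorithm. Second, through the usual reduction from 3-SAT, there is $c_0>0$ such that Subset Sum with $\nu$ positive items of $O(\nu)$ bits has no $O(2^{c_0\nu})$-time algorithm. Both problems are NP-hard.

*Common construction.* Take an integer $a\ge1$, a matrix $A'$ without the eigenvalue $1$, rows $C'_1,\dots,C'_{s+a}$, and vectors $\xi'_1,\dots,\xi'_s$. Put
$$A=\operatorname{diag}(1,A'),\quad B=I,\quad C_i=(1,C_i'),\quad p=s+a,\quad t=n.$$
The true initial state and the past inputs are zero. Each sensor $i\le s$ is attacked and reports the trajectory from $(1,\xi_i')$. Let $h(x)=\frac12-x_1$ and $\gamma=\frac12$. Then $u=0$ satisfies (3) exactly when every plausible state has $x_1\le\frac12$.

By (5), agreement with an attacked sensor forces $x_1=1$, and agreement with an intact sensor forces $x_1=0$. Since $p-s=a$, the input $u=0$ violates (3) exactly when some $a$ attacked sensors are consistent.

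*Claim 1.* Take a graph with vertex set $[s]$ and edge set $E\neq\emptyset$, and let $a\le s$. Let $A'=\operatorname{diag}(2,\dots,|E|+1)$, with one coordinate per edge. For $i\le s$, let $C_i'$ be the incidence vector of vertex $i$, and let $\xi_i'=(i,\dots,i)$. For $i>s$, let $C_i'=(1,\dots,1)$.

The system is observable and has $\mu=1$. By (5), attacked sensor $i$ requires the value $i$ in the coordinate of each edge incident to vertex $i$, and places no condition on the other edges. A set of attacked sensors is therefore consistent exactly when it is independent. So $u=0$ violates (3) exactly when the graph has an independent set of size $a$. Both assertions follow.

*Claim 2.* We use the known link between subset sums and Reed–Solomon decoding; see [18]. Take a Subset Sum instance with $\nu$ items, total $\Sigma$, and target $\sigma_0\le\Sigma$. Divide the items into $a\ge2$ groups of size at most $\lceil\nu/a\rceil$, numbered $k=0,\dots,a-1$. Put $\Delta=a\Sigma+1$.

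For each distinct subset sum $\sigma'$ of group $k$, form the integer $\sigma'+\Delta(a+1)^k$. Call these distinct positive integers $\theta_1,\dots,\theta_s$, so that $s\le a2^{\lceil\nu/a\rceil}$. Let
$$\sigma=\sigma_0+\Delta\sum_{k=0}^{a-1}(a+1)^k.$$
Dividing by $\Delta$ and comparing digits in base $a+1$ shows that any $a$ of the $\theta_i$ with sum $\sigma$ include exactly one from each group. Such a choice therefore exists exactly when the Subset Sum instance is solvable.

Put $\theta_{s+i}=-i$ for $i\in[a]$, and set
$$A'=2I_{a-1},\qquad C_i'=(1,\theta_i,\dots,\theta_i^{a-2}),\qquad \xi_i'=(\theta_i^a-\sigma\theta_i^{a-1},0,\dots,0).$$
Any $a$ sensors observe the system, by the Vandermonde determinant. It is thus $s$-sparse observable, and $\mu=a-1$.

A set $G$ of $a$ attacked sensors is consistent exactly when, for some polynomial $\pi$ of degree at most $a-2$, the polynomial $\zeta^a-\sigma\zeta^{a-1}-\pi(\zeta)$ vanishes at $\theta_i$ for all $i\in G$. That polynomial must equal $\prod_{i\in G}(\zeta-\theta_i)$. Hence $\pi$ exists exactly when $\sum_{i\in G}\theta_i=\sigma$.

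With $a=\nu$, the reduction takes polynomial time, which proves coNP-hardness. With fixed $a\ge2/c_0$, the instance has length $I\le2^{\nu/a}\nu^{O(1)}$ and can be built in time of the same order. An algorithm with running time $O(I^{c_0\mu/2})$ would then solve Subset Sum in time $2^{c_0\nu/2}\nu^{O(1)}$, contradicting ETH. ∎
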